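# How Bad is Reactive Driving? Order-Optimal Inefficiency Bounds for Noisy Feedback Equilibria with Pairwise Proximity Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Price of Anarchy (PoA) bounds for urban driving games concern open-loop trajectories and a congestion surrogate of the proximity cost. We bound the inefficiency of stochastic feedback equilibria against the centralized optimum, for the distance-based costs themselves. The cars have finite, decoupled dynamics. Each pays a personal cost and a bounded, nonincreasing function of its distance to every car, counting itself as in a congestion game. Our bounds do not depend on the number of cars. They depend on the *detectability* $\Lambda$, a $\chi^2$ measure of how well one car's deviation can be told apart from noise. For every proximity function of finite range, we determine the worst-case PoA up to constant factors. It is $\Theta(\sqrt\Lambda)$ if the function is positive definite and the cars share their observations, and $\Theta(\Lambda)$ if either requirement is dropped. For the planar penalty $(\delta_s-\delta)_+^\alpha$ with shared observations, the order switches exactly at $\alpha=3/2$.

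## I. Introduction

Drivers react to each other, and so do the policies that autonomous vehicles plan or learn. Efficiency guarantees for driving have so far ignored these reactions. Zanardi et al. [1] bounded the PoA of cars that commit to whole trajectories. They also observed efficient equilibria among learned stochastic feedback policies, and left a bound for that setting open. We address the question: *how much efficiency can be lost because cars react to each other?*

The difficulty is that feedback permits threats. A car may avoid an efficient maneuver because others would crowd it if it tried. Without noise, the threat is never carried out and costs nothing. With noise, it is sometimes triggered by accident, and the cars that carry it out pay for their proximity as well. We show that this limits the inefficiency, however many cars there are. The order of the limit depends on whether a crowd can be held together in equilibrium. That is decided by the positive definiteness of the proximity cost and by who observes what.

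### A. Related Work

The bounds of [1] replace distances by overlaps of footprints, and refine the smoothness analysis of congestion games [2], [3]. Their restriction to open-loop play is noted again in [4]. The recent work [5] studies the social cost of the approximate equilibria that it constructs for vehicle games.

For Markov games, [6] assumes smoothness of the value functions. Stage-wise smoothness suffices in [7], but there each agent sees only its own state, and policies that see other agents are left open. The extension is not automatic: subgame-perfect equilibria of affine routing games have unbounded inefficiency [8].

That noise weakens threats is the theme of anti-folk theorems [9], [10]. The closest techniques are those of Sugaya and Wolitzky [11], [12], who bound incentives in repeated games through the $\chi^2$-divergence of deviations. We borrow from them this measure and the use of orthogonal likelihood ratios with Cauchy–Schwarz. Those results give nearly myopic play when monitoring is weak, whereas we need the order of the social cost when monitoring is strong.

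Positive definiteness is the Lasry–Lions monotonicity condition [13] for pairwise costs. Monotonicity is used in [14] to compare closed- and open-loop equilibria of weakly interacting players. Here the interaction between two cars does not shrink with the population.

### B. Contribution

We consider finite games with decoupled dynamics and pairwise proximity costs.

- We prove that every feedback equilibrium of detectability $\Lambda$ is within a factor $O(\Lambda)$ of the centralized optimum. This holds for every bounded nonincreasing proximity function and every observation structure.
- For positive definite functions and shared observations, we improve the factor to $\frac43+24\sqrt\Lambda$. The proof uses the equilibrium conditions of the punishers as well as those of the punished.
- For every proximity function of finite range, we prove lower bounds of the same orders. In particular, the square root fails for *every* such function that is not positive definite. With private observations it fails for all of them.

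## II. Preliminaries

### A. Driving Games with Feedback

There are $n$ cars and $T$ steps. Each car has finitely many states, actions and signals, and a fixed initial state. At step $t$, car $i$ picks an action $a_i^t$. Its new state and its signal are drawn as
$$(s_i^t,o_i^t)\sim P_i^t(\,\cdot\mid s_i^{t-1},a_i^t),$$
independently across cars. The state determines a position $x_i^t\in\mathbb R^D$. The signal contains everything that other cars can perceive, and may be the state itself. We call $\gamma_i=(a_i^t,s_i^t,o_i^t)_{t\le T}$ the trajectory of car $i$.

A policy $\pi_i$ chooses actions from the car's own past, a private random seed, and its observations. These are prescribed functions of its own past and of the earlier signals $o^{<t}$ of all cars. Observations are *shared* if every car sees all of $o^{<t}$, and *private* otherwise.

The cost of car $i$ is
$$J_i(\pi)=\mathbb E\Big[J_i^{\rm per}(\gamma_i)+\sum_{t=1}^T\sum_{j=1}^n\phi(\|x_i^t-x_j^t\|)\Big].\tag{1}$$
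The personal cost $J_i^{\rm per}\ge0$ is arbitrary. The proximity function $\phi:[0,\infty)\to[0,\infty)$ is nonincreasing, with $\phi(0)>0$. The experiments of [1] use
$$\phi(\delta)=(\delta_s-\delta)_+^\alpha .\tag{2}$$
We say that $\phi$ has *finite range* if it vanishes at large distances. It is *positive definite* if $(\phi(\|z_k-z_l\|))_{k,l}$ is positive semidefinite for every finite family of points $z_k\in\mathbb R^D$.

The terms $j=i$ in (1) do not affect incentives. They add up to the baseline
$$B=nT\phi(0).$$
The congestion costs of [1] also contain such a baseline, since a car contributes to the load of its own resources. Without it the optimum can be zero while an equilibrium has positive cost.

### B. Equilibria, Noise and Efficiency

**Definition 1 (Equilibrium and social cost).** A profile $\pi$ is a Nash equilibrium (NE) if $J_i(\pi)\le J_i(\pi_i',\pi_{-i})$ for all $i$ and $\pi_i'$. Its social cost is $C(\pi)=\sum_iJ_i(\pi)$. We write $C^\star\ge B$ for the least social cost of a central controller that sees the past of all cars and picks all actions.

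Let $q_i^t(\cdot\mid o^{<t})$ be the conditional law of $o_i^t$ under $\pi$. Let $q_i'^{\,t}$ be the same law under $(\pi_i',\pi_{-i})$.

**Definition 2 (Detectability).** A profile $\pi$ has noise parameters $\chi_1,\dots,\chi_T\ge1$ if
$$\sum_y\frac{q_i'^{\,t}(y\mid o^{<t})^2}{q_i^t(y\mid o^{<t})}\le\chi_t\tag{3}$$
for all $i,t,\pi_i'$ and all $o^{<t}$ that are possible under both profiles. Here $0/0=0$, and $c/0=\infty$ for $c>0$. We put $\Lambda_t=\chi_1\cdots\chi_t$ and $\Lambda_0=1$, and say that $\pi$ has *detectability at most* $\Lambda=\Lambda_T$.

**Example 3.** Condition (3) holds whenever $q_i'^{\,t}\le\chi_tq_i^t$. This covers the following cases.

- *Open loop.* Signals are constant, and $\Lambda=1$.
- *Stochastic policies.* Signals are the states, and $\pi$ always gives each action probability at least $1/\chi_t$.
- *Actuation noise.* Signals are the states, and changing the action changes each transition probability by a factor of at most $\chi_t$.
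- *Sensor noise.* The signal laws of any two state–action pairs are within a factor $\chi_t$.

**Definition 4 (Price of Anarchy).** Fix $\phi$ and $D$. Then $\mathrm{PoA}_\phi(\Lambda)$ is the supremum of $C(\pi)/C^\star$ over all games, with any $n$ and $T$, and all their NE of detectability at most $\Lambda$. The supremum over games with shared observations is $\mathrm{PoA}^{\rm sh}_\phi(\Lambda)$.

## III. Deviations as Changes of Measure

A smoothness proof lets one car deviate while the other trajectories stay fixed. Under feedback they do not stay fixed. We therefore express each deviation, together with all reactions to it, as a reweighting of equilibrium play.

### A. Phantom Trajectories

Let $W_i^t$ be the probability that car $i$ produces $\gamma_i^{\le t}$ when it runs $\pi_i$ and is fed the signals $o_{-i}^{<t}$. Let $w_i^t(o^{\le t})$ be the sum of $W_i^t$ over the trajectories with signals $o_i^{\le t}$. Since the dynamics are decoupled, the trajectories have law $\prod_iW_i^t$ and the signals have law $\prod_iw_i^t$. Given the signals, the pasts and seeds of different cars are independent. Also $q_i^t=w_i^t/w_i^{t-1}$.

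Fix a profile $\pi$ satisfying (3). Fix one deviation $\pi_i'$ per car, with corresponding factors $W_i'^{\,t}$ and $w_i'^{\,t}$. Put
$$L_i^t=w_i'^{\,t}/w_i^t,\qquad L_i=L_i^T.$$
After a play of $\pi$, draw for each car a *phantom* trajectory $\tilde\gamma_i$, consistent with its signals, from the law $W_i'^{\,T}/w_i'^{\,T}$. The choice is arbitrary if $L_i=0$. Given the signals, the phantoms are independent of each other and of the true trajectories.

Let $\mathcal F_t$ be generated by $o^{\le t}$. Let $\mathbb E^S$ denote expectation when exactly the cars in $S$ deviate.

**Lemma 5.** When the cars in $S$ deviate, the law of $o^{\le t}$ has density $\prod_{i\in S}L_i^t$ with respect to its law under $\pi$. For every function $f$,
$$\mathbb E^S[f(\gamma)]=\mathbb E\Big[f(\tilde\gamma_S,\gamma_{-S})\prod_{i\in S}L_i\Big].\tag{4}$$
If $\pi_i'$ agrees with $\pi_i$ in the first $u\ge0$ steps, then $\mathbb E(L_i^t)^2\le\Lambda_t/\Lambda_u$ for $t\ge u$.

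*Proof.* By (3) and induction on $t$, every signal history that is possible when $S$ deviates is possible under $\pi$. The density then follows from the product form. The law of $(\tilde\gamma_S,\gamma_{-S})$ is
$$\prod_jw_j^T\,\prod_{i\in S}\frac{W_i'^{\,T}}{w_i'^{\,T}}\,\prod_{j\notin S}\frac{W_j^T}{w_j^T}.$$
Multiplying by $\prod_{i\in S}L_i$ gives (4). Finally, $L_i^u=1$, and (3) gives $\mathbb E[(L_i^t)^2\mid\mathcal F_{t-1}]\le\chi_t(L_i^{t-1})^2$. ∎

For finitely supported measures, define
$$Q(\mu,\nu)=\sum_{x,y}\phi(\|x-y\|)\,\mu(x)\nu(y).$$
Let $\mu_t$ put mass 1 at each true position $x_i^t$. Let $\nu_t$ put mass $L_i$ at each phantom position $\tilde x_i^t$. If $\pi$ is a NE, we sum the equilibrium conditions and apply (4) with $S=\{i\}$:
$$C(\pi)\le\sum_i\mathbb E^{\{i\}}[J_i^{\rm per}]+B+\mathbb E\sum_tQ(\nu_t,\mu_t).\tag{5}$$
Here we added the nonnegative interaction of each car with its own phantom.

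### B. Imitation and Replay

Call the deviations *detached at $u$* if each $\pi_i'$ agrees with $\pi_i$ before step $u$ and never uses the signals $o_{-i}^t$ with $t\ge u$. Given $\mathcal F_{u-1}$, the trajectories of the deviating cars are then independent. The conditional law of each does not depend on which other cars deviate. We use two such families.

*Imitation.* Car $i$ simulates the other cars and the optimal controller. It feeds its real transitions into the simulation and follows the controller's commands. Its trajectory has the same law as in the optimum. These deviations use no observations and are detached at 1. Sampling fictitious opponents is familiar from Bayesian PoA proofs [15].

*Replay from step $u$.* This requires shared observations. Car $i$ follows $\pi_i$ throughout. At step $u$ it samples pasts and seeds for the other cars from their conditional law given $o^{<u}$. From then on it simulates them under $\pi_{-i}$, feeds them its real signals, and reacts to their simulated signals in place of the real ones.

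Given $\mathcal F_{u-1}$, a replaying car's trajectory has the same law as under $\pi$. Replay is detached at $u$. It agrees with $\pi_i$ up to *and including* step $u$.

## IV. Inefficiency Bounds

Let $\kappa$ be the largest number of points in the closed unit ball of $\mathbb R^D$ with pairwise distances greater than 1. Thus $\kappa=2$ on the line and $\kappa=5$ in the plane.

**Theorem 6.** Let $\pi$ be a NE of detectability at most $\Lambda$.

(i) For any $\phi$ and any observations,
$$C(\pi)\le\kappa^3C^\star+(\kappa^2\Lambda+2)B.$$

(ii) If $\phi$ is positive definite and observations are shared,
$$C(\pi)\le\tfrac43C^\star+24\sqrt\Lambda\,B.$$

Since $B\le C^\star$, both parts bound the PoA. In traffic dense enough that $C^\star/B\gg\sqrt\Lambda$, part (ii) recovers for feedback policies the factor $4/3$ of nonatomic selfish routing [16].

### A. The Order of the Worst Case

**Theorem 7.** Let $\phi$ have finite range. As $\Lambda\to\infty$,
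$$\mathrm{PoA}_\phi(\Lambda)=\Theta(\Lambda),\qquad
\mathrm{PoA}^{\rm sh}_\phi(\Lambda)=\begin{cases}\Theta(\sqrt\Lambda)&\text{if $\phi$ is positive definite,}\\ \Theta(\Lambda)&\text{otherwise.}\end{cases}$$
The constants depend only on $\phi$ and $D$.

For the penalty (2), positive definiteness is settled by a result of Askey and Golubov.

**Fact 8** (see [17]). For $\alpha>0$, the function $(1-\|x\|)_+^\alpha$ is positive definite on $\mathbb R^D$ if and only if $\alpha\ge(D+1)/2$.

**Corollary 9.** For (2) in the plane, $\mathrm{PoA}^{\rm sh}_\phi(\Lambda)$ is $\Theta(\sqrt\Lambda)$ if $\alpha\ge3/2$, and $\Theta(\Lambda)$ if $0<\alpha<3/2$.

Adding a constant collision penalty below a positive distance puts (2) in the worse class for every $\alpha$. Indeed, a positive definite function that is continuous at the origin is continuous everywhere.

Detectability compounds over time, and so does the worst case.

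**Theorem 10.** Fix $\chi>1$ and $\phi$ of finite range. Consider games of horizon $T$ with shared observations, and their NE with noise parameters $\chi_t=\chi$. Up to factors depending on $\chi,\phi,D$, the supremum of $C(\pi)/C^\star$ lies

- between $T^{-1}\chi^{T/2}$ and $\chi^{T/2}$ if $\phi$ is positive definite;
- between $T^{-3/2}\chi^{T}$ and $\chi^{T}$ otherwise.

### B. Proof Outline

The upper bounds in Theorems 7 and 10 follow from Theorem 6, whose full proof is in the Appendix. It has three steps.

1. A packing inequality bounds $Q(\nu_t,\mu_t)$ in terms of $Q(\mu_t,\mu_t)$ and $Q(\nu_t,\nu_t)$. The first is part of the equilibrium cost and is absorbed by the left side of (5).
2. Under imitation, the weighted phantoms are pairwise uncorrelated. So $\Lambda$ enters only the diagonal terms of $Q(\nu_t,\nu_t)$, which gives (i).
3. For positive definite $\phi$, replay bounds the variance of the traffic pattern after step $u$ in terms of the threats still available after step $u$. Those threats are bounded by the later variances. Solving this recursion gives (ii).

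The lower bounds are proved next.

## V. Worst-Case Scenarios

### A. Common Setup

Let $\phi$ have finite range, normalize $\phi(0)=1$, and let $\Lambda$ be large. *Spots* are points out of range of each other. Two cars at one spot pay 1 each per step. Unless placed elsewhere, a car is at a spot of its own. Individual costs below omit the constant $T$. Random placements are part of the dynamics, and are independent across cars and steps. Choices are irrevocable, and unspecified signals are constant.

*Codes.* For $\ell\ge8\ln\Lambda$ there are at least $\Lambda$ words in $\{0,1\}^\ell$ with pairwise Hamming distances at least $\ell/4$. Choose them greedily: by Hoeffding's inequality, each word excludes at most a fraction $e^{-\ell/8}$ of the cube.

*Alarms.* The first two scenarios have $N=\lfloor\Lambda/2\rfloor$ monitored cars, where $\Lambda=\chi_1\cdots\chi_R$. At step 1, each chooses a free *shortcut* or a *detour* of personal cost $\theta$. At each step $t\le R$ it emits a bit. The bit is 1 on the shortcut, and is 1 with probability $1/\chi_t$, independently, on the detour.

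A car is *flagged* if all its bits are 1. The *target* $j$ is the lowest-numbered flagged car, with $j=0$ if there is none. Two phases of $h$ steps follow, so $T=R+2h$. There are spots called sites $0,\dots,N$. A car $i$ on the shortcut spends the second phase at site $i$.

If all monitored cars take the detour, every deviation has $q_i'^{\,t}\le\chi_tq_i^t$, so the detectability is at most $\Lambda$. A car that switches to the shortcut is the only flagged car with probability at least $1-N/\Lambda\ge1/2$.

### B. Any Proximity Function, Shared Observations

**Proposition 11.** There is a game with shared observations and a NE with noise parameters $\chi_1,\dots,\chi_R,1,\dots,1$ such that $C(\pi)/C^\star\ge h\sqrt N/(16T)$.

*Proof.* Put $\rho=1/(2\sqrt N)$ and $\theta=h\sqrt N/4$. Add $N+1$ patrol cars $c\in\mathbb Z_{N+1}$. At step $R+1$, patrol car $c$ picks $j'\in\mathbb Z_{N+1}$. It spends the first phase at parking spot $c+j'$. In each step of the second phase, it is at site $j'$ with probability $\rho$.

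Let all monitored cars take the detour and all patrol cars pick the target $j$. A patrol car pays $h\rho^2N=h/4$. Any other choice puts it on an occupied parking spot and costs at least $h$. A monitored car that takes the shortcut pays at least $\frac12h\rho(N+1)\ge\theta$. So this is a NE, and its cost is at least $N\theta$.

If all monitored cars take the shortcut and all patrol cars pick 0, the social cost is $(2N+1)T+(N+1)h/4\le4NT$. ∎

### C. Functions That Are Not Positive Definite

Without positive definiteness, there are two traffic patterns such that a car prefers to join whichever one the others use.

**Lemma 12.** If $\phi$ is not positive definite, there are finitely supported probability measures $\beta_0,\beta_1$ and $\varepsilon\in(0,1]$ with
$$Q(\beta_0,\beta_0)=Q(\beta_1,\beta_1)=Q(\beta_0,\beta_1)-\varepsilon.$$

*Proof.* Take a finitely supported signed measure $\sigma$ with $Q(\sigma,\sigma)<0$, and let $m$ be its total mass. Subtract mass $m/k$ at each of $k$ remote spots. This adds $m^2/k$ to $Q(\sigma,\sigma)$, which stays negative for large $k$. After scaling, we obtain $\sigma=\sigma_0-\sigma_1$ for probability measures $\sigma_0,\sigma_1$.

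Let $\tau$ be a translation long enough to put the supports out of range of their translates. Set $\beta_b=(\sigma_b+\tau\sigma_{1-b})/2$. The claim holds with $\varepsilon=-Q(\sigma,\sigma)/4$. ∎

**Proposition 13.** Suppose that $\phi$ is not positive definite. Let $g\ge2048/\varepsilon$ be an integer with $gh\ge8\ln\Lambda$, and put $\rho=\sqrt{\varepsilon/(8g)}$. There is a game with shared observations and a NE with noise parameters $\chi_1,\dots,\chi_R,1,\dots,1$ such that $C(\pi)/C^\star\ge h\rho(N-1)/(4T)$.

*Proof.* Only the monitored cars are present, and $\theta=h\rho(N-1)/4$. Take code words $c_0,\dots,c_N$ with entries indexed by $[h]\times[g]$. Take $g$ remote zones, each holding a translate of the pair $(\beta_0,\beta_1)$.

At step $R+1$, each car on the detour picks $j'\in\{0,\dots,N\}$. In step $t$ of the first phase, it goes to a uniformly random zone $k$, and takes a position there with law $\beta_{c_{j'}(t,k)}$. In each step of the second phase, it is at site $j'$ with probability $\rho$.

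Let all cars take the detour and pick the target $j$. Suppose that one car picks $j'\ne j$. Its expected interaction with each other car rises in the first phase by at least
$$\frac{gh}{4}\cdot\frac{\varepsilon}{g^2}=2h\rho^2 .$$
It falls in the second phase by $h\rho^2$. So picking $j$ is optimal.

The choice of $g$ gives $\rho\ge16/g$. Hence the expected interaction of two detour cars is at most $h/g+h\rho^2\le2h/g\le h\rho/8$. The detour therefore costs at most $3\theta/2$. The shortcut costs at least $\frac12h\rho(N-1)=2\theta$. So this is a NE, and its cost is at least $N\theta$. If all cars take the shortcut, the social cost is $NT$. ∎

**Remark 14 (Exact observations).** For $R=1$ and $g$ fixed, both scenarios also work with actuation noise and exactly observed states. Let a car that aims for the detour end up on the shortcut with probability $1/\Lambda$, and flag exactly the cars on the shortcut. No signals are needed after step 1, since the last decision is taken at step 2.

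An occupied site adds at most $h\rho$ to the cost of picking it. In Proposition 11, picking $j$ stays optimal because $h/4+h\rho<h$. In Proposition 13, it stays optimal if at least $1+1/\rho$ cars are on the detour. In the other states, let the cars play any equilibrium of the remaining one-shot game. The detour still costs at most $3\theta/2+h\rho\le2\theta$. The same lower bounds then hold for subgame-perfect equilibria in state-feedback policies.

### D. Private Observations

Secrets can hold a crowd together for every $\phi$. Each car is told a safe route to the target, and no safe route to any other site. The encoding is that of Lamport's one-time signatures [18].

**Proposition 15.** There is a game with private observations and a NE of detectability at most $\Lambda$ such that $C(\pi)/C^\star=\Omega(\Lambda)$.

*Proof.* Put $p=1/\Lambda$, $N=\lfloor\Lambda/10\rfloor$, $h=\lceil8\ln\Lambda\rceil$, $\rho=2^{-12}$ and $\theta=h\rho N/4$. Cars $1,\dots,2N$ form two groups of size $N$. Take sites $0,\dots,2N$ and code words $c_0,\dots,c_{2N}\in\{0,1\}^h$.

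*Choices and signals.* At step 1, an extra isolated car with no choices emits two independent uniform keys $K^1,K^2\in\{0,1\}^{[h]\times\{0,1\}}$. Group $m$ observes only $K^m$.

At step 2, a car of group $m$ takes either the shortcut, or the detour together with a table $z\in\{0,1\}^{[h]\times\{0,1\}}$. Its signal consists of a uniformly random entry $e$ and a report in $\{0,1,*\}$. The true report is $z_e$ on the detour and $*$ on the shortcut. Each of the two false reports has probability $p$. The car is flagged if its report differs from $K^m_e$. The target $j$ is defined as before.

At step 3, group $m$ learns only $j$ and the $h$ bits $K^{3-m}_{t,c_j(t)}$. Each detour car picks a site $j'$ and a word $y\in\{0,1\}^h$.

*Positions.* Three phases of $h$ steps begin at step 3, so $T=3h+2$. In step $t$ of phase $m\in\{1,2\}$ there are four spots $(b,v)\in\{0,1\}^2$.

- A detour car of group $m$ is a *guard*. For each $b$, it is at $(b,z_{t,b})$ with probability $16\rho$.
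- A detour car of the other group is a *runner*. It is at $(c_{j'}(t),y_t)$ with probability $4\rho$.

In phase 3, car $i$ is at site $i$, except that in each step a detour car is at site $j'$ with probability $\rho$.

*The profile.* Each car of group $m$ takes the detour and chooses
$$z=K^m,\qquad j'=j,\qquad y_t=1-K^{3-m}_{t,c_j(t)}.$$
Given $e$, every report has probability at least $p$. So we may take $\chi_2=\Lambda$ and all other $\chi_t=1$.

*Deviations at step 3.* Fix a detour car with any table. The other cars are flagged independently with probability $2p$, whatever the keys are. So, given the car's information, the unseen bits of the other group's key are uniform.

As a runner, the car pays at most $16\rho^2N$ per step at the prescribed spot. The other spot with the same $b$ costs $64\rho^2N$. A spot with the opposite $b$ costs $32\rho^2N$ in expectation. Thus the prescribed spot is best in every step, and picking $j'\ne j$ adds at least $(h/4)\cdot16\rho^2N=4h\rho^2N$. In phase 3 it saves at most $h\rho(2N\rho+1)\le4h\rho^2N$, for large $\Lambda$. The prescribed choice is therefore optimal.

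*Deviations at step 2.* In phase 3, the target pays $U=h\rho(2N-1)$. Any other detour car pays at most $4h\rho^2N\le U-h\rho N$. With probability at least $1-4Np\ge0.6$, no lower-numbered car is flagged.

Suppose that $z$ differs from the key in a fraction $f$ of the entries. The probability of being flagged rises by $f(1-3p)$, so that of being the target rises by at least $f/2$. This costs at least $fh\rho N/2$. As a guard, the car saves at most $2hf(16\rho)^2N=fh\rho N/8$.

The shortcut likewise raises the probability of being the target by at least $1/2$, which costs at least $U/2\ge h\rho N/2$. It saves $\theta$, the guard cost, the runner cost, and the phase-3 cost of a non-target. These total at most
$$\theta+(512+16+4)h\rho^2N<h\rho N/2 .$$

So the profile is a NE, and its cost is at least $2N\theta$. If all cars take the shortcut, the social cost is $(2N+1)T$. The ratio is $\Omega(N)$. ∎

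### E. Proofs of Theorems 7 and 10

For Theorem 7, apply Propositions 11 and 13 with $R=1$, $h=\lceil8\ln\Lambda\rceil$ and $g=\lceil2048/\varepsilon\rceil$. Then $h/T\ge1/3$, and the ratios are $\Omega(\sqrt\Lambda)$ and $\Omega(\Lambda)$. Proposition 15 gives the remaining lower bound.

For Theorem 10, take $R=T-2$, $h=1$ and $g=\lceil\max\{2048/\varepsilon,\,8R\ln\chi\}\rceil$. Then $N=\Theta(\chi^T)$, and $\rho=\Theta(T^{-1/2})$ in Proposition 13. ∎

## VI. Conclusions and Outlook

Feedback equilibria of bounded detectability lose only a bounded factor, whatever the number of cars. For pairwise proximity costs of finite range, the worst factor has order $\sqrt\Lambda$ or $\Lambda$. The better order requires both a positive definite penalty and shared observations, and a designer can influence both.

These are worst-case results. Our scenarios use freely designed dynamics and personal costs, and they let many cars share a location at finite cost. They do not show that a given intersection is inefficient, and the upper bounds are far above the ratios measured in [1]. Bounded speeds and hard collision constraints may give smaller orders. It also remains open to treat costs that are nonlinear in the number of neighbors, and dynamics that are coupled through crashes.

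## Appendix

Write $C^\star=C^\star_{\rm per}+C^\star_{\rm prox}$ for the personal and proximity parts of the optimal cost. Under $\pi$, the proximity part is $\mathbb E\sum_tQ(\mu_t,\mu_t)\le C(\pi)$.

### A. A Packing Inequality

The next lemma replaces Cauchy–Schwarz when $\phi$ is not positive definite. It uses the mass-shifting argument of Motzkin and Straus [19]. Related distance inequalities appear in [20].

**Lemma 16.** For finitely supported nonnegative measures,
$$2Q(\mu,\nu)\le\kappa\big(Q(\mu,\mu)+Q(\nu,\nu)\big).$$

*Proof.* On the finitely many distances involved, $\phi$ is a nonnegative combination of indicators $\mathbf 1[\delta\le r]$. It suffices to treat one indicator. Let $F$ be the left side minus the right side.

Suppose that two support points of $\mu$ are within distance $r$. Then $F$ is affine in the mass moved from one to the other, since the quadratic coefficient is $-\kappa(1+1-2)=0$. We can therefore empty one of the two points without decreasing $F$. Repeat this for $\mu$ and $\nu$ until each support has pairwise distances greater than $r$.

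Now $Q(\mu,\mu)=\sum_x\mu(x)^2$, and likewise for $\nu$. Each point of one support is within distance $r$ of at most $\kappa$ points of the other. Summing $2\mu(x)\nu(y)\le\mu(x)^2+\nu(y)^2$ over these pairs gives $F\le0$. ∎

### B. Proof of Theorem 6(i)

Use imitation in (5), so that the personal term is $C^\star_{\rm per}$. Lemma 16 applied to $\mu_t$ and $\kappa\nu_t$ gives
$$Q(\nu_t,\mu_t)\le\tfrac12Q(\mu_t,\mu_t)+\tfrac{\kappa^2}{2}Q(\nu_t,\nu_t).$$

Expand $\mathbb E\sum_tQ(\nu_t,\nu_t)$ over pairs of cars $(i,j)$. By Lemma 5, the terms $i=j$ contribute $T\phi(0)\sum_i\mathbb EL_i^2\le\Lambda B$.

For $i\ne j$, apply (4) with $S=\{i,j\}$. When both cars imitate, their trajectories are independent and have their optimal laws. Let $\mu_t^\star$ and $\mu_t^{\star\star}$ be independent copies of the optimal configuration at step $t$. The terms $i\ne j$ then contribute at most
$$\sum_t\mathbb E\,Q(\mu_t^\star,\mu_t^{\star\star})\le\kappa\,C^\star_{\rm prox},$$
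again by Lemma 16. Hence
$$C(\pi)\le C^\star_{\rm per}+B+\tfrac12C(\pi)+\tfrac{\kappa^2}{2}\big(\Lambda B+\kappa C^\star_{\rm prox}\big).$$
Rearranging and using $\kappa^3\ge2$ proves (i). ∎

### C. Auxiliary Lemmas for Positive Definite Costs

Scale all costs so that $B=1$. Since $\phi$ is positive definite, the finitely many trajectories have Gram vectors $k(\gamma)$ with
$$\langle k(\gamma),k(\gamma')\rangle=\sum_t\phi(\|x^t-x'^{\,t}\|),\qquad\|k(\gamma)\|^2=1/n.$$
Define
$$X=\sum_ik(\gamma_i),\qquad Z=\sum_iL_i\,k(\tilde\gamma_i).$$
The proximity cost of $\pi$ is $\mathbb E\|X\|^2$, and the last term of (5) is $\mathbb E\langle Z,X\rangle$. Put $X_t=\mathbb E[X\mid\mathcal F_t]$ and $Z_t=\mathbb E[Z\mid\mathcal F_t]$. Write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$.

**Lemma 17.** If the deviations are detached at $u$, then for $t\ge u$,
$$\|Z_t-Z_{u-1}\|_2^2\le\frac1n\sum_i\mathbb E(L_i^t)^2 .$$

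*Proof.* Let $m_i^t=\mathbb E^{\{i\}}[k(\gamma_i)\mid\mathcal F_t]$. By Lemma 5,
$$\mathbb E[L_ik(\tilde\gamma_i)\mid\mathcal F_t]=L_i^tm_i^t.$$
Because of detachment, for $t\ge u-1$ the vector $m_i^t$ depends only on $o^{<u}$ and $o_i^{\le t}$. It remains the conditional mean of $k(\gamma_i)$ when other cars deviate too.

Let $i\ne j$ both deviate. Given $\mathcal F_{u-1}$, the vectors $m_i^t$ and $m_j^t$ are then independent, with means $m_i^{u-1}$ and $m_j^{u-1}$. Since $L_i^{u-1}=L_j^{u-1}=1$, Lemma 5 gives
$$\mathbb E\big[\langle L_i^tm_i^t,L_j^tm_j^t\rangle\mid\mathcal F_{u-1}\big]=\langle m_i^{u-1},m_j^{u-1}\rangle .$$
So the conditionally centered vectors $L_i^tm_i^t-m_i^{u-1}$ are pairwise orthogonal in $L^2$. They sum to $Z_t-Z_{u-1}$. The second moment of each is at most $\mathbb E\|L_i^tm_i^t\|^2\le\mathbb E(L_i^t)^2/n$. ∎

Let $r_t=\Lambda/\Lambda_t\ge1$ be the detectability remaining after step $t$. It is nonincreasing in $t$. Define the finite number
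$$M=\max_{1\le u\le T}\ r_u^{-1/4}\,\|X_T-X_{u-1}\|_2 .$$

**Lemma 18.** Let the deviations be detached at $u$. Suppose that, for some number $r$, we have $\mathbb E(L_i^t)^2\le r/r_t$ for all $i$ and $t\ge u$. Then
$$\mathbb E\langle Z,X\rangle\le\mathbb E\langle Z_{u-1},X_{u-1}\rangle+4M\sqrt r .$$

*Proof.* Given $\mathcal F_T$, the vectors $Z$ and $X$ are independent. So $\mathbb E\langle Z,X\rangle=\mathbb E\langle Z_T,X_T\rangle$.

Partition $\{u,\dots,T\}$ into the intervals on which $16^\ell\le r_t<16^{\ell+1}$, for $\ell\ge0$. Martingale increments over different intervals are orthogonal. Therefore $\mathbb E\langle Z_T,X_T\rangle-\mathbb E\langle Z_{u-1},X_{u-1}\rangle$ is the sum, over the nonempty intervals $[a,b]$, of
$$\begin{aligned}\mathbb E\langle Z_b-Z_{a-1},X_b-X_{a-1}\rangle&\le\|Z_b-Z_{u-1}\|_2\,\|X_T-X_{a-1}\|_2\\&\le\sqrt{r/r_b}\cdot Mr_a^{1/4}\\&\le2^{1-\ell}M\sqrt r .\end{aligned}$$
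The second inequality uses Lemma 17. Summing over $\ell\ge0$ gives the claim. ∎

### D. Proof of Theorem 6(ii)

First apply (5) to replay from step $u$. Replay preserves the law of each trajectory given $\mathcal F_{u-1}$. So the personal costs cancel, and $Z_{u-1}=X_{u-1}$. By Lemma 5, $\mathbb E(L_i^t)^2\le\Lambda_t/\Lambda_u=r_u/r_t$. Lemma 18 with $r=r_u$ gives
$$\|X_T-X_{u-1}\|_2^2\le\mathbb E\|X\|^2-\mathbb E\|X_{u-1}\|^2\le1+4M\sqrt{r_u}.$$
Divide by $\sqrt{r_u}\ge1$ and maximize over $u$. We obtain $M^2\le1+4M$. Hence $M\le2+\sqrt5$, and $4M<17$.

Now apply (5) to imitation. Lemma 18 holds with $u=1$ and $r=\Lambda$. The vector $Z_0$ is the mean of $X$ under the optimal controller. By Jensen's inequality,
$$\langle Z_0,X_0\rangle\le\|Z_0\|^2+\tfrac14\|X_0\|^2\le C^\star_{\rm prox}+\tfrac14C(\pi).$$
Therefore
$$\tfrac34C(\pi)\le C^\star+1+17\sqrt\Lambda\le C^\star+18\sqrt\Lambda .$$
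Undoing the scaling gives $C(\pi)\le\frac43C^\star+24\sqrt\Lambda\,B$. ∎
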